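# THE ANTIPHON AT LINEAR COST: SHANNON CAPACITY AND THE PRICE OF RELIABLE FIRING

Claude

*Autonomous unpublished manuscript*

*Whittle's antiphon is a two-layer memory with symmetric 0/1 connections, reliable threshold nodes in one layer and $N$ noisy nodes in the other. We take the noisy nodes to be binary, with a firing probability that rises with the input from $p_0>0$ to $1-q$. A memory counts as held while the state stays in its domain of attraction. If $q>0$, an antiphon of bounded degree holds any rate below the Shannon capacity of the nodes for an exponentially long time. If one input already gives firing probability $1-q$, the failures to fire are indispensable. For fixed $p_0$ and each rate in an explicit interval below capacity, the least number of arcs is then of exact order $N/q$, as first $N\to\infty$ and then $q\to0$. At $q=0$ no positive rate can be held reliably with $O(N)$ arcs.*

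## 1. Memory: Retention and forgetting.

A memory built from noisy elements must restore what noise has removed from a pattern, and it must shed what noise has added. In a network without inhibition the second task is the harder, because spurious activity feeds itself and nothing can suppress it. We shall see that occasional failures of the elements to fire can do this work, and we shall determine what it costs when such failures are rare.

The network is the *antiphon* of Whittle (1989, 1990, 1991). It has $M$ α-nodes and $N$ β-nodes. The $j$th α-node is joined by arcs to a nonempty set $A_j$ of β-nodes, and at time $t$ it is on or off, $\xi_j(t)=1$ or $0$. The $k$th β-node receives the input

$$u_k(t)=\sum_{j:\,k\in A_j}\xi_j(t). \tag{1}$$

The β-nodes fire independently, a node with input $u$ doing so with probability $p_u=1-q_u$. If $Y(t)$ is the set which fires, then

$$\xi_j(t+1)=1\quad\text{if and only if}\quad |A_j\cap Y(t)|\ge d, \tag{2}$$

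where the threshold $d\ge1$ is common to all α-nodes. We assume throughout that

$$0<p_0\le p_1\le p_2\le\cdots,\qquad p_0<p_\infty=\lim_u p_u, \tag{3}$$

and write $q=1-p_\infty$. If $p_1=p_\infty$ we speak of *OR-nodes*. The $p_u$ are prescribed. The designer chooses $M$, the sets $A_j$ and $d$.

Whittle (1991) evaluated the capacity of random antiphons when (2) is replaced by efficient inference. For a fixed number of excited α-nodes this capacity needs exponentially large $M$, and he set the goal of a realisation whose cost is of order $N$. He defined the memory states of a general store as domains of attraction, but took them to be single patterns in the case of the antiphon. We use the general definition; Section 2 shows that single patterns cannot meet the goal.

There are two conclusions. First, if $q>0$, the unmodified rules (1) and (2) attain every rate below the Shannon capacity of a β-node, with bounded degrees and exponentially small probability of escape (Theorem 1). Second, the cost of any positive rate diverges as $q_1\to0$, whatever the design (Theorem 2). For OR-nodes and rates near capacity the construction and the lower bound agree: the cost per β-node is of order $1/q$ (Theorem 3).

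Reliable memories of linear size go back to Taylor (1968) and Kuznetsov (1973), and Chilappagari and Vasic (2007) analysed them by expansion. These authors allow every component to be slightly noisy, which we do not. On the other hand, they use general logic gates and do not determine the best rate.

The closest neural construction is that of Chaudhuri and Fiete (2017). They obtain a positive rate, with correction of a small fraction of errors, by giving one hidden neuron to each permitted local pattern of an expander code. We borrow that idea. Their network uses signed weights and strong lateral inhibition, and is not shown to approach Shannon's limit. The two-layer threshold memory of Shafiei Kafraj, Krotov and Latham (2026) also has signed weights, and is analysed for $M\ll N$. Karbasi, Salavati, Shokrollahi and Varshney (2014) showed that internal noise can free a particular recall algorithm from its stopping sets. The benefit of noise found here is of a similar kind, but it is shown to be necessary for all designs. With OR-nodes, the recovery of $\xi$ from $Y$ is a noisy group testing problem, in which (2) is a separate decoding of items [see Scarlett and Cevher (2017)]. That literature concerns a single pass.

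The code which underlies our construction is standard. It is a concatenation [Forney (1966)] with a code on an expander graph [Tanner (1981) and Sipser and Spielman (1996)], and expander codes are known to attain capacity in communication [Barg and Zémor (2002)]. The new difficulty lies in the dynamics. An α-node excites exactly the β-nodes which it reads, so a false decision creates its own confirming evidence.

## 2. Reliability and cost.

An antiphon *stores at rate $R$ with escape probability $\varepsilon$* if there are disjoint nonempty sets $D_w\subset\{0,1\}^M$, at least $e^{RN}$ in number, such that

$$P\big(\xi(t+1)\notin D_w\mid \xi(t)=\xi\big)\le\varepsilon\qquad\text{for all }w\text{ and all }\xi\in D_w. \tag{4}$$

A memory then survives $T$ steps with probability at least $1-T\varepsilon$. We always take $R>0$, and logarithms are natural. A sequence of antiphons is *reliable* if $\varepsilon\to0$ as $N\to\infty$. The *cost* is the number of arcs per β-node,

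$$K=N^{-1}\sum_j|A_j|.$$

Let $h$ be the binary entropy function, and put

$$C(a,b)=\max_{0\le\theta\le1}\big[h((1-\theta)a+\theta b)-(1-\theta)h(a)-\theta h(b)\big].$$

This is the capacity of a channel whose two inputs give firing probabilities $a$ and $b$. It is continuous in $(a,b)$. Each $p_u$ is a mixture of $p_0$ and $p_\infty$, so the Shannon capacity of a β-node is $C(p_0,p_\infty)$. It is at least as large as each of Whittle's efficient capacities $C_s^E(\theta)$, which are mutual informations for particular input laws.

Every antiphon satisfies

$$(1-\varepsilon)R\le C(p_0,p_\infty)+\frac{\log2}{N},\qquad K\ge\frac{R}{\log2},\qquad \varepsilon\ge p_0^N. \tag{5}$$

The first bound is Fano's inequality, since $Y(0)$ determines $\xi(1)$ and hence, with error probability at most $\varepsilon$, the domain. The second follows from $e^{RN}\le2^M$ and $M\le KN$. The third holds because from any state all β-nodes fire with probability at least $p_0^N$, and the resulting state lies in at most one domain. Theorem 1 will approach the first bound and match the orders in $N$ of $K$ and of $\log(1/\varepsilon)$.

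Suppose that the domains are single patterns and $\varepsilon<1$. An α-node which is on in one pattern must have $|A_j|\ge d$. If it is off in another, it is switched on there with probability at least $p_0^{|A_j|}$. Every α-node which distinguishes two patterns therefore has at least $\log\varepsilon/\log p_0$ arcs, and

$$R\le K\log2\,\frac{\log(1/p_0)}{\log(1/\varepsilon)}.$$

Reliability at bounded cost is thus possible only with proper domains.

One correction to Whittle (1991) is needed here. Its final section infers a positive rate with $M$ of order $N$ from patterns in which $s$ α-nodes are on, with $s$ of order $N/\log N$. The inference uses $\log\binom Ms\sim s\log M$. In that regime, however,

$$\log\binom Ms\le s\log(eM/s)=O(N\log\log N/\log N),$$

so the rate tends to zero. Even a positive rate at linear cost is therefore not established there.

## 3. Capacity under bounded degree.

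In this section $q>0$. Fix $p_*\in(p_0,1]$ and $R<R_1<C(p_0,p_*)$. We shall take $p_*=p_\infty$ for Theorem 1, and $p_*=1$ in Section 5.

We first need a short code which can be read by counting. Its words have constant weight. This removes the loss which Whittle found for the threshold rule with independent letters, in accordance with the theory of mismatched decoding [Merhav, Kaplan, Lapidoth and Shamai (1994)].

**LEMMA 1.** *Let $\delta>0$. For all large $n$ there are an integer $\ell\ge1$ and $Q\ge e^{nR_1}$ subsets of $\{1,\dots,n\}$, called letters, with the following property. Let $Y$ contain the points independently, with probability $p_*$ inside a given letter and $p_0$ outside it. Then, with probability at least $1-\delta/4$, that letter meets $Y$ in $\ell$ or more points and no other letter does.*

PROOF. Let $\theta\in(0,1)$ attain $C(p_0,p_*)$ and put $\pi=(1-\theta)p_0+\theta p_*$. For small $\gamma>0$ set

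$$m=\lfloor\theta n\rfloor,\qquad \ell=\lceil(\theta p_*-\gamma)n\rceil,\qquad y=\lfloor(\pi+\gamma)n\rfloor .$$

Draw $2Q$ independent uniform $m$-subsets, where $Q=\lceil e^{nR_1}\rceil$. With probability tending to 1, the set $Y$ meets the given letter in at least $\ell$ points and $|Y|\le y$. Another letter meets such a $Y$ in at least $\ell$ points with probability at most

$$\sum_{x\ge\ell}\binom yx\binom{n-y}{m-x}\Big/\binom nm=\exp[-nJ(\gamma)+o(n)].$$

Here $J(\gamma)$ is the mutual information between two events which have probabilities $\theta$ and $\pi+\gamma$ and whose intersection has probability $\theta p_*-\gamma$. The evaluation follows from Stirling's formula. The first term of the sum is the largest, because $\theta p_*-\gamma>\theta(\pi+\gamma)$ for small $\gamma$.

As $\gamma\to0$ we have $J(\gamma)\to C(p_0,p_*)$, so we may suppose $J(\gamma)>R_1$. The average error probability then tends to zero. Choose a code no worse than the average and keep its better half. □

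**The constants.** Let $\delta$ be the reciprocal of an integer, with $(1-14\delta)R_1>R$, and put $\eta=\delta/5$. Choose an integer $b$ with

$$(1-e^{-6/p_0})^b\le\eta,$$

and put $\sigma=4^{-b}$. Take $n,\ell,Q$ from Lemma 1, with $n$ so large that

$$(1-14\delta)R_1-\frac{2\log2}{n}>\Big(1+\frac1n\Big)R. \tag{6}$$

Finally, let $\Delta$ be an even multiple of $1/\delta$, so large that

$$\psi:=\frac4{\delta\Delta}+e^{-\delta^2\Delta/2}\le\frac{\sigma\eta}2. \tag{7}$$

In particular $\Delta\ge40/\delta^2$. All these constants depend only on $p_0$, $p_*$ and $R$.

Of the β-nodes we require that, for some integer $r\ge1$,

$$|p_u-p_*|\le\frac{\delta}{4n}\quad\text{and}\quad q_u\le2q\qquad\text{for all }u\ge r. \tag{8}$$

**The memories.** By Friedman (2008), for all large $V$ there is a simple $\Delta$-regular graph on $V$ vertices whose adjacency eigenvalues, other than the top one, have modulus at most $2\sqrt\Delta$. Let $n_U(v)$ be the number of neighbours of $v$ in a set $U$ of vertices. The eigenvalue bound gives $\sum_v(n_U(v)-\Delta|U|/V)^2\le4\Delta|U|$. Hence

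$$\#\{v:n_U(v)>2\delta\Delta\}\le\frac{4|U|}{\delta^2\Delta}\qquad\text{if }|U|\le\delta V. \tag{9}$$

Give each edge $e$ a *block* of $n$ β-nodes, carrying a copy of the letters. A *word* $z$ at $v$ assigns a letter $z_e$ to each edge at $v$. Its *support* is the union of these letters.

At most $2^\Delta Q^{7\delta\Delta}$ words differ from a given word on $7\delta\Delta$ or fewer edges. We can therefore colour the words at $v$ greedily with that many colours, so that distinct words of one colour differ on more than $7\delta\Delta$ edges.

A labelling $w$ of all the edges by letters induces a word $w_v$ at each vertex. By the pigeonhole principle we can select one colour at each vertex so that the set $\mathcal W$ of labellings which show these colours satisfies

$$\log|\mathcal W|\ge\tfrac12V\Delta\big[(1-14\delta)\log Q-2\log2\big]. \tag{10}$$

Words of the selected colour are called *admissible*. The members of $\mathcal W$ will be the memories.

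**The network.** Put

$$g=\lceil2/q\rceil,\qquad d=(1-3\delta)\Delta\ell+g,\qquad G=\lceil(b+2/p_0)d\rceil .$$

Take $V$ to be a multiple of $G$, and divide the vertices into groups of size $G$. Each group shares a *gate* of $G$ further β-nodes, within which we mark $b$ disjoint *bundles* of size $g$.

There are $V(n\Delta/2+1)$ β-nodes in all. For a given large $N$, take the largest possible $V$ and leave the boundedly many remaining β-nodes unconnected. By (6) and (10), $|\mathcal W|\ge e^{RN}$.

The α-nodes all have threshold $d$ and are of two kinds.

(a) Each gate has $r$ *keepers*, each joined to the whole gate.

(b) Let $z$ be an admissible word at $v$. A *trigger* for $(v,z)$ is a set $S$ made up of one whole bundle of the gate of $v$, together with $\ell$ points of $z_e$ for each of exactly $(1-3\delta)\Delta$ edges $e$ at $v$. Thus $|S|=d$. For each trigger $S$, and each $k\notin S$ in the support of $z$, there are $r$ α-nodes joined to $S\cup\{k\}$. These *belong to* $(v,z)$.

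At most $rbn\Delta\,2^{n\Delta}Q^\Delta$ α-nodes belong to the words at one vertex, and each has $d+1\le n\Delta+3/q+1$ arcs. The keepers have $rV$ arcs in all. So all degrees are bounded independently of $N$, and

$$K\le K_0\,r/q, \tag{11}$$

where $K_0$ depends only on $p_0$, $p_*$ and $R$.

Call a gate *open* at a given step if every node of some bundle fires. Call it *shut* if every bundle has at least two silent nodes. An α-node of kind (b) tolerates only one silent neighbour. A shut gate therefore turns off all such nodes in its group, however strongly they were exciting one another.

**LEMMA 2.** *From any state, a gate is shut with probability at least $\sigma$, and its keepers are all on at the next step with probability at least $1-\eta/2$. If its keepers are all on now, it is open with probability at least $1-\eta$.*

PROOF. Each β-node is silent with probability at least $q$, whatever its input. With $x=(g-1)q\ge1$, the probability that a bundle has at most one silent node is at most

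$$(1-q)^{g-1}(1+x)\le e^{-x}(1+x)\le2/e<3/4.$$

The bundles are independent, and the first assertion follows.

The number of nodes firing in the gate dominates a binomial variable of mean $Gp_0\ge2d$. By Chebyshev's inequality it falls below $d$ with probability at most $2/d\le4/\Delta\le\eta/2$.

If the keepers are on, every gate node has input $u\ge r$. By (8), $\log p_u\ge-q_u/p_u\ge-2q/p_0$. Since $gq\le3$, a whole bundle fires with probability at least $e^{-6/p_0}$. The choice of $b$ gives the last assertion. □

**The domains.** Fix $w\in\mathcal W$. In a given state, call a vertex $v$

- *errant* if some α-node belonging to $(v,z)$ with $z\ne w_v$ is on;
- *idle* if the α-nodes belonging to $(v,w_v)$ fail to supply input at least $r$ to every point of the support of $w_v$;
- *unkept* if some keeper of its gate is off.

Let $D_w$ be the set of states with at most $\eta V$ errant vertices, at most $4\eta V$ idle vertices and at most $\eta V$ unkept vertices.

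**LEMMA 3.** *Under (8), the sets $D_w$ are nonempty and disjoint. For some $c>0$ independent of $N$, they satisfy (4) with $\varepsilon=e^{-cN}$ for all large $N$.*

PROOF. Turn on the keepers and the α-nodes belonging to the pairs $(v,w_v)$, and no others. This state lies in $D_w$.

Suppose that a state lies in both $D_w$ and $D_{w'}$, and let $U=\{v:w_v\ne w'_v\}$. Each vertex of $U$ is idle for $w$ or errant for $w'$, so $|U|\le5\eta V=\delta V$. Each also has more than $7\delta\Delta$ neighbours in $U$. By (9), $|U|\le|U|/10$. Hence $U$ is empty and $w=w'$.

Now start from a state in $D_w$. Say that a block $e$ is *read correctly* if $w_e$, and no other letter, meets $Y$ in at least $\ell$ points. Say that $v$ is *misled* if more than $3\delta\Delta$ of its blocks are not read correctly. A vertex $v$ which is not misled has two properties.

(i) *It is not errant at the next step.* If an α-node belonging to $(v,z)$ turns on, at most one of its neighbours was silent. So $|z_e\cap Y|\ge\ell$ on at least $(1-3\delta)\Delta-1$ edges. On those which are read correctly, $z_e=w_e$. Thus $z$ and $w_v$ differ on at most $6\delta\Delta+1\le7\delta\Delta$ edges, and so $z=w_v$.

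(ii) *If its gate is open, it is not idle at the next step.* In this case $Y$ contains a trigger $S$ for $(v,w_v)$. All the α-nodes built from $S$ turn on, and they cover the support of $w_v$ at least $r$ times.

We next bound the number of vertices which are misled but not at present errant. Let $U$ now be the set of errant or idle vertices, so that $|U|\le\delta V$. If $v$ is not errant and its neighbour $v'$ is outside $U$, the block of $e=vv'$ has input at least $r$ on $w_e$ and zero elsewhere. By Lemma 1 and (8), it is read correctly with probability at least $1-\delta/2$, independently of the other blocks.

By Hoeffding's inequality, a non-errant vertex with $n_U(v)\le2\delta\Delta$ is therefore misled with probability at most $e^{-\delta^2\Delta/2}$. By (9), at most $4V/(\delta\Delta)$ vertices have $n_U(v)>2\delta\Delta$. The expected number of misled non-errant vertices is thus at most $\psi V$.

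An errant vertex ceases to be errant if its gate is shut. Combining this with (i), (ii), Lemma 2 and (7), we find for the next step that

$$
\begin{aligned}
E(\text{number errant})&\le(1-\sigma)\eta V+\psi V\le(1-\sigma/2)\eta V,\\
E(\text{number idle})&\le\eta V+\psi V+\eta V+\eta V\le\tfrac72\eta V,\\
E(\text{number unkept})&\le\tfrac12\eta V.
\end{aligned}
$$

The four terms in the second line count the vertices which are now errant, those otherwise misled, those now unkept, and those whose gate is kept but fails to open.

Each expectation is at least $\sigma\eta V/2$ below the limit allowed in $D_w$. Each count is a function of the $N$ independent β-outputs, and one output affects the status of at most $G$ vertices. The bounded differences inequality [McDiarmid (1989)] says that such a function exceeds its mean by $x$ with probability at most $\exp[-2x^2/(NG^2)]$. The escape probability is therefore at most

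$$3\exp\big[-\sigma^2\eta^2V^2/(2NG^2)\big].$$

Since $V/N$ is bounded away from zero, the lemma follows. □

**THEOREM 1.** *Assume (3) with $p_\infty<1$, and let $R<C(p_0,p_\infty)$. For all large $N$ there is an antiphon, with degrees bounded independently of $N$, which stores at rate $R$ with escape probability $e^{-cN}$, where $c>0$ is independent of $N$. No reliable sequence of antiphons, of whatever cost, stores at a rate above $C(p_0,p_\infty)$.*

PROOF. Take $p_*=p_\infty$. Then (8) holds for large $r$, and Lemma 3 applies. The converse is in (5). □

## 4. Cost under nearly certain firing.

The factor $1/q$ in (11) came from the size of the bundles. We now show that no design avoids a cost of this kind when $q_1$ is small.

The reason is a balance of births and deaths. An α-node with few arcs, once on, seldom goes off. Over a long run, activity must then also seldom appear at new places. If arcs are scarce, this makes false alarms so rare that the excited set could be recovered through a much noisier channel. The capacity of that channel then limits the rate.

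Fix $\lambda\in(0,\tfrac12]$ and $R>C(p_0^\lambda,1)$. By continuity there is a $\nu\in(\lambda,1)$ such that

$$R>C(p',1),\qquad\text{where }p'=p_0^\nu>p_0 .$$

Put $\kappa=\lambda/(1-\lambda)\le1$. Let $\gamma\in(0,\tfrac14)$ be a constant, to be fixed later.

Consider any antiphon of cost $K$ which stores at rate $R$ with escape probability $\varepsilon$. Put $\zeta=q_1+\varepsilon$, which is positive by (5), and suppose for the present that $\zeta\le\gamma$.

Choose a memory $W$ uniformly and start from a fixed state in $D_W$. Let $T=\lceil\gamma/\zeta\rceil$, and let $\tau$ be uniform on $\{1,\dots,T\}$, independently of everything else. Define the *excited set*

$$X=\bigcup_{j:\,\xi_j(\tau)=1}A_j .$$

An α-node with $|A_j|<d$ is off at all positive times, and we ignore such nodes. Each of the others has the property

$$A_j\subset Y(t)\quad\Longrightarrow\quad\xi_j(t+1)=1. \tag{12}$$

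Put $L=K/\gamma$. Call an α-node *heavy* if $|A_j|>L$ and *light* otherwise. There are at most $\gamma N$ heavy nodes. For each $i\ge0$ with $L_i=2^{-i}L\ge1$, let

$$J_i=\{j:L_i/2<|A_j|\le L_i\}.$$

These classes partition the light nodes. Counting arcs gives

$$|J_i|\le2^{i+1}\gamma N. \tag{13}$$

Let $Z_p$ be a random set which contains each β-node with probability $p$, independently of the other nodes and of the process. Let $F_{ki}(p)$ be the event that $k\notin X$ and that $k\in A_j\subset X\cup Z_p$ for some $j\in J_i$.

**LEMMA 4.** *For all $k$ and $i$, $\ P(F_{ki}(p_0))\le3L_i\zeta/\gamma$.*

PROOF. Let $\chi(t)=1$ if some $j\in J_i$ with $k\in A_j$ is on at time $t$, and let $\chi(t)=0$ otherwise. If such a node is on, all its neighbours fire with probability at least $1-L_iq_1$, and by (12) it then stays on. So at each step $\chi$ falls with probability at most $L_iq_1$. Along any path the number of rises exceeds the number of falls by at most one. Averaging over time, we obtain

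$$P\big(\chi(\tau)=0,\ \chi(\tau+1)=1\big)\le L_iq_1+1/T.$$

The pair $(X,Z_{p_0}\setminus X)$ has the same law as $(X,Y(\tau)\setminus X)$, so we may use the latter to evaluate $P(F_{ki}(p_0))$. On this event $\chi(\tau)=0$. Choose a witnessing node $j$ as a function of $X$ and $Y(\tau)\setminus X$. Except with conditional probability at most $L_iq_1$, all of $A_j\cap X$ fires as well, and then $\chi(\tau+1)=1$. Hence

$$P(F_{ki}(p_0))\le2L_iq_1+1/T\le3L_i\zeta/\gamma. \qquad □$$

Now observe $X$ through the noisier channel $Y'=X\cup Z_{p'}$. Let $\hat X$ be the union of the sets $A_j$ over the heavy nodes which are on at time $\tau$ and the light nodes with $A_j\subset Y'$. Then $X\subset\hat X$.

**LEMMA 5.** *For a constant $B$ depending only on $p_0$, $\lambda$ and $\nu$,*

$$E|\hat X\setminus X|\le BN\big(\gamma+\zeta L^{1/\kappa}/\gamma\big).$$

PROOF. Only light nodes contribute to $\hat X\setminus X$. Define the real number $m_i$ by $p_0^{\lambda m_i}=2^{-i}$, and put $a=(\nu-\lambda)/(2\lambda)>0$. Given $X$, call $j\in J_i$ *far* if $|A_j\setminus X|>m_i$ and *near* otherwise.

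A far node with $|A_j\setminus X|=m$ contributes at most $m(p')^m$ points in conditional expectation. Since $\nu>\lambda(1+a)$, there is a constant $B_1$ with

$$m(p')^m\le B_1p_0^{\lambda(1+a)m}\le B_12^{-(1+a)i}.$$

By (13), the far nodes of all classes together contribute at most $2B_1\gamma N/(1-2^{-a})$.

For the near nodes we use a thinning argument of the kind familiar in percolation. Obtain $Z_{p_0}$ from $Z_{p'}$ by retaining each point with probability $p_0/p'$. If $F_{ki}(p')$ has a near witness, choose one. It remains a witness after thinning with probability at least

$$(p_0/p')^{m_i}=2^{-i(1-\nu)/\lambda}=2^{-i(1/\kappa-2a)}.$$

By Lemma 4, the probability that $F_{ki}(p')$ occurs with a near witness is therefore at most

$$2^{i(1/\kappa-2a)}\,\frac{3L_i\zeta}{\gamma}\le2^{-2ai}\,\frac{3\zeta L^{1/\kappa}}{\gamma}.$$

Here we have used $L_i\le L_i^{1/\kappa}$, which holds because $L_i\ge1$ and $\kappa\le1$. Summation over $i$ and $k$ completes the proof. □

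**THEOREM 2.** *Assume (3). Let $0<\lambda\le\frac12$ and $R>C(p_0^\lambda,1)$. There are $c>0$ and $N_0$, depending only on $p_0$, $\lambda$ and $R$, such that every antiphon with $N\ge N_0$ which stores at rate $R$ with escape probability $\varepsilon$ has*

$$K\ge c\,(q_1+\varepsilon)^{-\lambda/(1-\lambda)}. \tag{14}$$

PROOF. Write $H$ for entropy and $I$ for mutual information. Suppose first that $\zeta\le\gamma$.

The state leaves $D_W$ by time $T+1$ with probability at most $(T+1)\varepsilon\le3\gamma$. Since $Y(\tau)$ determines $\xi(\tau+1)$, Fano's inequality gives

$$(1-3\gamma)RN-\log2\le I(W;Y(\tau))\le H(X)+I(W;Y(\tau)\mid X).$$

Given $X$, the outputs outside $X$ are independent of $W$ and of the outputs inside $X$, taken jointly. Each node inside $X$ is silent with probability at most $q_1\le\gamma$. The last term is therefore at most $Nh(\gamma)$.

Assume, for a contradiction, that $\zeta L^{1/\kappa}\le\gamma^2$. Lemma 5 then gives $E|\hat X\setminus X|\le2B\gamma N$. If $2B\gamma\le\frac12$, concavity of $h$ yields $H(X\mid\hat X)\le Nh(2B\gamma)$. The set $\hat X$ is determined by $Y'$ and the states of at most $\gamma N$ heavy nodes. Consequently

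$$H(X)=I(X;Y')+H(X\mid Y')\le N\big[C(p',1)+\gamma\log2+h(2B\gamma)\big].$$

Together these bounds give

$$(1-3\gamma)R-\frac{\log2}N\le C(p',1)+\gamma\log2+h(2B\gamma)+h(\gamma).$$

Since $R>C(p',1)$ and $B$ does not depend on $\gamma$, we can fix $\gamma$ so small, and $N_0$ so large, that this is false. Thus $\zeta L^{1/\kappa}>\gamma^2$, that is, $K>\gamma^{1+2\kappa}\zeta^{-\kappa}$.

If instead $\zeta>\gamma$, then (5) gives $K\ge(R/\log2)\gamma^\kappa\zeta^{-\kappa}$. □

Since $C(p_0^\lambda,1)\to0$ as $\lambda\to0$, the theorem applies to every positive rate with some positive exponent. The form of the threshold rule entered only through (12). The bound therefore also holds if each α-node has its own threshold, or computes any increasing Boolean function of its neighbours.

## 5. Economies and their limits.

For OR-nodes the two sections can be compared directly. Fix $p_0\in(0,1)$. Let $K^*(R,q)$ be the infimum of $\limsup_{N\to\infty}K$ over reliable sequences of antiphons which store at rate $R$. It is infinite if there is no such sequence.

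**THEOREM 3.** *Suppose that $p_u=1-q>p_0$ for all $u\ge1$.*

(i) *The supremum of the rates which can be stored reliably at bounded cost is $C(p_0,1-q)$ if $q>0$. If $q=0$, no positive rate can be so stored.*

(ii) *If $C(\sqrt{p_0},1)<R<C(p_0,1)$, there are positive constants $c_1$ and $c_2$, depending only on $p_0$ and $R$, such that*

$$c_1/q\le K^*(R,q)\le c_2/q$$

*for all sufficiently small $q>0$. The upper bound is attained with escape probability exponentially small in $N$.*

PROOF. For $q>0$, part (i) is Theorem 1. For $q=0$ and $R>0$, choose $\lambda\le\frac12$ with $C(p_0^\lambda,1)<R$. Then (14) forces $K\to\infty$ as $\varepsilon\to0$.

The lower bound in (ii) is (14) with $\lambda=\frac12$ and $\varepsilon\to0$. For the upper bound, use the construction of Section 3 with $p_*=1$ and $r=1$. Condition (8) holds as soon as $q\le\delta/(4n)$, and the constants $\delta$, $n$ and $K_0$ do not depend on $q$. Lemma 3 and (11) give the result. □

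The interval in (ii) is explicit, since $C(a,1)=\log\big[1+(1-a)a^{a/(1-a)}\big]$. For $p_0=0.1$ it contains all rates from $0.338$ to $0.528$ nats per β-node. As $q$ decreases, the capacity at bounded cost rises towards $C(p_0,1)$, and at $q=0$ it drops to zero. The growing cost is paid in arcs: in the construction $M/N$ stays bounded as $q\to0$.

The results have definite limits. The β-outputs are binary and, as in Whittle's model, the α-nodes are reliable and rates are measured per β-node. The constant $K_0$ is very large, and we have not found the best dependence of cost on the gap to capacity. For $R\le C(\sqrt{p_0},1)$ we have shown only that $K^*(R,q)$ lies, up to constants, between a positive power of $1/q$ and $1/q$ itself. Finally, if $p_1<p_\infty=1$, as for a logistic response, heavily driven gates almost never shut, while (14) gives only a finite bound. We leave the capacity at bounded cost open in that case.

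## REFERENCES

BARG, A. and ZÉMOR, G. (2002). Error exponents of expander codes. *IEEE Trans. Inform. Theory* **48** 1725–1729.

CHAUDHURI, R. and FIETE, I. (2017). Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019.

CHILAPPAGARI, S. K. and VASIC, B. (2007). Reliable memories built from unreliable components based on expander graphs. arXiv:0705.0044.

FORNEY, G. D. (1966). *Concatenated Codes*. MIT Press.

FRIEDMAN, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* **195**, no. 910.

KARBASI, A., SALAVATI, A. H., SHOKROLLAHI, A. and VARSHNEY, L. R. (2014). Noise facilitation in associative memories of exponential capacity. arXiv:1403.3305.

KUZNETSOV, A. V. (1973). Information storage in a memory assembled from unreliable components. *Problems Inform. Transmission* **9** 254–264.

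MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

MERHAV, N., KAPLAN, G., LAPIDOTH, A. and SHAMAI, S. (1994). On information rates for mismatched decoders. *IEEE Trans. Inform. Theory* **40** 1953–1967.

SCARLETT, J. and CEVHER, V. (2017). Near-optimal noisy group testing via separate decoding of items. arXiv:1710.08704.

SHAFIEI KAFRAJ, M., KROTOV, D. and LATHAM, P. E. (2026). A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984.

SIPSER, M. and SPIELMAN, D. A. (1996). Expander codes. *IEEE Trans. Inform. Theory* **42** 1710–1722.

TANNER, R. M. (1981). A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory* **27** 533–547.

TAYLOR, M. G. (1968). Reliable information storage in memories designed from unreliable components. *Bell System Tech. J.* **47** 2299–2337.

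WHITTLE, P. (1989). The antiphon: A device for reliable memory from unreliable elements. *Proc. Roy. Soc. London Ser. A* **423** 201–218.

WHITTLE, P. (1990). The antiphon. II. The exact evaluation of memory capacity. *Proc. Roy. Soc. London Ser. A* **429** 45–60.

WHITTLE, P. (1991). Neural nets and implicit inference. *Ann. Appl. Probab.* **1** 173–188.
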